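\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[mathscr]{eucal}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{bm}
\usepackage{mathtools}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[capitalize, nameinlink]{cleveref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tensor}[1]{\bm{\mathscr{#1}}}
\newcommand{\frobenius}{\textnormal{F}}
\newcommand{\Lsym}{L_{\textnormal{sym}}}
\newcommand{\Lanti}{L_{\textnormal{anti}}}
\newcommand{\Lcyc}{L_{\textnormal{cyc}}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
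\DeclarePairedDelimiter{\parens}{(}{)}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\crefname{fact}{Fact}{Facts}

\title{The Price of Symmetry in Tucker Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that little is lost by requiring the rank-$(R,\dots,R)$ Tucker approximation of a real symmetric tensor of order $N$ to be symmetric.
At the same rank, the optimal squared error grows by a factor of at most $1+1/N$.
The best bound previously known to us is the factor $N$ given by the higher-order singular value decomposition (HOSVD).
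If the error is not allowed to grow at all, then rank $\ceil{c_N R}$ suffices, where $c_N = N/(N!)^{1/N} < e$.
For every $N \ge 3$, we show that $c_N$ is optimal and that the error factor cannot be lowered to $1+1/(3N)$.
Thus, Banach's theorem on best rank-one approximations fails for general multilinear rank, but the ratio of the two errors tends to $1$ as the order grows.
We also show that the worst-case ratio is exactly $3/2$ for partially symmetric tensors, and that it tends to $e/(e-1)$ for antisymmetric tensors.
\end{abstract}

\tableofcontents

\newpage
\section{Introduction}
\label{sec:introduction}

Moments, cumulants, higher derivatives, and adjacency arrays of hypergraphs are all symmetric tensors, and Tucker decomposition is a standard way to reduce their dimension~\citep{kolda2009tensor,jin2022scalable}.
For a tensor $\tensor{X} \in \R^{I_1 \times \dots \times I_N}$ and multilinear rank $\mat{r} = (R_1,\dots,R_N)$, the optimal reconstruction error is
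\[
    L(\tensor{X},\mat{r})
    =
    \min_{\tensor{G} \in \R^{R_1 \times \dots \times R_N},\; \mat{U}_n \in \R^{I_n \times R_n}}
    \norm{\tensor{X} - \tensor{G} \times_1 \mat{U}_1 \times_2 \dots \times_N \mat{U}_N}_{\frobenius}^2.
\]
We write $L(\tensor{X},R)$ if $\mat{r} = (R,\dots,R)$.
When $\tensor{X} \in \R^{I \times \dots \times I}$ is symmetric, all of its modes refer to the same variables, so one wants a single factor matrix and a symmetric core.
The optimal error is then
\[
    \Lsym(\tensor{X},R)
    =
    \min_{\tensor{G} \in \R^{R \times \dots \times R} \text{ symmetric},\; \mat{U} \in \R^{I \times R}}
    \norm{\tensor{X} - \tensor{G} \times_1 \mat{U} \times_2 \dots \times_N \mat{U}}_{\frobenius}^2.
\]

We call the worst-case ratio $\Lsym(\tensor{X},R)/L(\tensor{X},R)$ the \emph{price of symmetry}.
It equals $1$ in two classical cases: for $N=2$ by the spectral theorem, and for $R=1$ by a theorem of \citet{banach1938}.
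For general $N$ and $R$, the only bound we know of comes from the \emph{higher-order singular value decomposition} (HOSVD).
On a symmetric input, HOSVD can use the same factor matrix in every mode, so its guarantee \citep{de2000multilinear,hackbusch2019tensor} implies the following.

\begin{theorem}[HOSVD upper bound, symmetric case]
\label{thm:hosvd}
For any symmetric tensor $\tensor{X}$ of order $N$ and any rank $R$,
\[
    \Lsym(\tensor{X},R) \le N \cdot L(\tensor{X},R).
\]
\end{theorem}

The factor $N$ can also be paid in the rank.
Concatenating the $N$ optimal factor matrices shows that $\Lsym(\tensor{X},NR) \le L(\tensor{X},R)$.

\citet{fahrbach2025tight} proved that the factor $N$ is tight for HOSVD, even on symmetric inputs.
Their construction grew out of a matrix example in which the truncated SVD uses different row and column spaces, and thereby beats the symmetric choice made by HOSVD.
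However, the better decomposition that they give for general $N$ is itself symmetric.
Their work therefore leads to a question that it does not settle:
\begin{quote}
    \emph{How much of the factor $N$ is forced on every method that preserves symmetry?}
\end{quote}

\subsection{Our Contribution}

We show that almost none of it is.
The price of symmetry tends to $1$ as the order grows, uniformly in the dimension and the rank.

\begin{restatable}[Error upper bound]{theorem}{ErrorUpperBound}
\label{thm:error_upper}
Let $\tensor{X}$ be a real symmetric tensor of order $N \ge 2$.
For any multilinear rank $\mat{r} = (R_1,\dots,R_N)$ with mean $\bar{R} = (R_1+\dots+R_N)/N$,
\[
    \Lsym(\tensor{X}, \ceil{\bar{R}}) \le \parens*{1+\frac{1}{N}} \cdot L(\tensor{X},\mat{r}).
\]
\end{restatable}

The proof is algorithmic.
\Cref{alg:symmetrize} takes any Tucker decomposition of $\tensor{X}$ and returns a symmetric one whose error is larger by a factor of at most $1+1/N$.
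Like HOSVD, it needs polynomially many arithmetic operations and eigenvalue computations.
In this model, the symmetric and unconstrained problems are therefore equally hard to approximate on symmetric inputs, up to a factor of $1+1/N$.

Our second result keeps the error fixed and replaces the factor $N$ in the rank by
\[
    c_N = \frac{N}{(N!)^{1/N}} < e.
\]

\begin{restatable}[Rank upper bound]{theorem}{RankUpperBound}
\label{thm:rank_upper}
Let $\tensor{X}$ be a real symmetric tensor of order $N \ge 2$.
For any multilinear rank $\mat{r}$ with mean $\bar{R}$,
\[
    \Lsym(\tensor{X}, \ceil{c_N \bar{R}}) \le L(\tensor{X},\mat{r}).
\]
\end{restatable}

Next, we show that the constant $c_N$ is optimal for every $N \ge 3$, and that the term $1/N$ in \Cref{thm:error_upper} is optimal up to a factor of $3$.
In particular, for every $N \ge 3$ there is a symmetric tensor that has no symmetric best rank-$(R,\dots,R)$ approximation for some $R$.

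\begin{restatable}[Lower bounds]{theorem}{LowerBounds}
\label{thm:lower}
Let $N \ge 3$.
\begin{enumerate}
    \item[(a)] There is a real symmetric tensor $\tensor{X}$ of order $N$ and a rank $R$ such that
    \[
        \Lsym(\tensor{X},R) > \parens*{1+\frac{1}{3N}} \cdot L(\tensor{X},R).
    \]
    \item[(b)] For any $0 < c < c_N$, there is a real symmetric tensor $\tensor{X}$ of order $N$ and a rank $R$ such that
    \[
        \Lsym(\tensor{X},\ceil{cR}) > L(\tensor{X},R).
    \]
\end{enumerate}
\end{restatable}

Finally, in \Cref{sec:extensions} we study the price of preserving other symmetries at the same rank:
\begin{itemize}
    \item For partially symmetric tensors, its supremum over all orders and all groupings of the modes is exactly $3/2$.
    \item For antisymmetric tensors, it tends to $e/(e-1)$ as $N \to \infty$.
    \item For tensors that are only invariant under cyclic shifts of the modes, it is at least $N/2$.
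\end{itemize}

\subsection{Related Work}

\citet{banach1938} proved that a symmetric multilinear form on a Hilbert space has the same norm as its restriction to the diagonal.
Equivalently, a symmetric tensor has a symmetric best rank-one approximation.
\citet{zhang2012best} and \citet{friedland2013best} gave proofs in the language of tensors.
\citet{friedland2013semi} studied the analogous question for approximations of bounded border rank.
\citet{mickelin2019optimal} showed that the answer is negative for orthogonal low-rank approximations.

For Tucker decomposition, several algorithms optimize over a single factor matrix.
These include the Jacobi method of \citet{ishteva2013jacobi}, the monotone iterations of \citet{regalia2013monotonically}, and the projected gradient method of \citet{jin2022scalable}.
\citet{begovic2017structure} treated antisymmetric tensors.
Our results bound the loss caused by searching only over such structured decompositions.
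The lower bounds of \citet{fahrbach2025tight} are of a different kind, since they concern specific algorithms: HOSVD, its sequentially truncated variant \citep{vannieuwenhoven2012new}, and higher-order orthogonal iteration \citep{de2000best}.

Our proofs adapt several older ideas.
\Cref{lem:rounding} follows the pattern of pipage rounding \citep{ageev2004pipage}, with subharmonicity on a disk in place of convexity on a segment.
\Cref{lem:averaging} uses a telescoping sum like the one in the proof of the AM--GM inequality by \citet{hurwitz1891}.
The potential in \Cref{lem:splitting} is a constrained and regularized form of the one used to put vectors in radial isotropic position \citep{barthe1998reverse,forster2002linear}.
For coordinate subspaces, \Cref{lem:domination} also follows from the permanent inequality of \citet{bregman1973}.

\section{Preliminaries}
\label{sec:preliminaries}

Our notation is that of \citet{kolda2009tensor}. All tensors are real.

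\subsection{Notation}

We write $[N] = \{1,\dots,N\}$, and we use $\mat{I}$ for the identity matrix and $\mat{e}_i$ for the standard basis vectors.
For symmetric matrices, $\mat{A} \preceq \mat{B}$ means that $\mat{B}-\mat{A}$ is positive semidefinite.
A \emph{projector} is an orthogonal projection matrix.
The mode-$n$ unfolding $\mat{X}_{(n)}$ is the matrix whose columns are the mode-$n$ fibers of $\tensor{X}$.
The \emph{multilinear rank} of $\tensor{X}$ is the list of the ranks of these matrices.

For a permutation $\pi$ of $[N]$, let $\pi\tensor{X}$ be the tensor whose entry at $(i_1,\dots,i_N)$ is the entry of $\tensor{X}$ at $(i_{\pi(1)},\dots,i_{\pi(N)})$.
The tensor is \emph{symmetric} if $\pi\tensor{X} = \tensor{X}$ for all $\pi$, and \emph{antisymmetric} if $\pi\tensor{X} = \sgn(\pi)\tensor{X}$ for all $\pi$.

It is useful to allow one extra mode that permutations do not touch.
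We call $\tensor{X} \in \R^{I \times \dots \times I \times K}$ \emph{$N$-symmetric} if it has order $N+1$ and is symmetric in its first $N$ modes.
A symmetric tensor of order $N$ is the case $K=1$.

\subsection{Tensor Products}

The mode-$n$ product $\tensor{X} \times_n \mat{A}$ applies $\mat{A}$ to every mode-$n$ fiber of $\tensor{X}$.
The entrywise inner product is $\inner{\cdot,\cdot}$, and $\norm{\cdot}_{\frobenius}$ is its norm.
Given $\tensor{X}$ and symmetric matrices $\mat{A}_1,\dots,\mat{A}_N$, define
\[
    f(\mat{A}_1,\dots,\mat{A}_N) = \inner{\tensor{X}, \tensor{X} \times_1 \mat{A}_1 \times_2 \dots \times_N \mat{A}_N},
    \qquad
    F(\mat{A}) = f(\mat{A},\dots,\mat{A}).
\]
Inside $f$, we write $\mat{A}^{[k]}$ for $k$ arguments that are all equal to $\mat{A}$.

\begin{fact}
\label{fact:form}
The function $f$ is multilinear and has the following properties.
\begin{enumerate}
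    \item[(i)] If every $\mat{A}_n \succeq \mat{0}$, then $f(\mat{A}_1,\dots,\mat{A}_N) = \norm{\tensor{X} \times_1 \mat{A}_1^{1/2} \times_2 \dots \times_N \mat{A}_N^{1/2}}_{\frobenius}^2 \ge 0$.
    \item[(ii)] If $\mat{0} \preceq \mat{A}_n \preceq \mat{B}_n$ for every $n$, then $f(\mat{A}_1,\dots,\mat{A}_N) \le f(\mat{B}_1,\dots,\mat{B}_N)$.
    \item[(iii)] If $\tensor{X}$ is $N$-symmetric or antisymmetric, then $f$ does not depend on the order of its arguments.
\end{enumerate}
\end{fact}

Property (ii) follows from (i) by changing one argument at a time.
Property (iii) holds because permuting the arguments has the same effect as replacing both copies of $\tensor{X}$ by some $\pi\tensor{X} = \pm\tensor{X}$.

\subsection{Tucker Decomposition}

We work with projectors instead of factor matrices.
The following lemma is standard, and we prove it in \Cref{app:projectors}.

\begin{restatable}{lemma}{Projectors}
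\label{lem:projectors}
For any tensor $\tensor{X}$ and projectors $\mat{P}_1,\dots,\mat{P}_N$,
\[
    \norm{\tensor{X} - \tensor{X} \times_1 \mat{P}_1 \times_2 \dots \times_N \mat{P}_N}_{\frobenius}^2
    = \norm{\tensor{X}}_{\frobenius}^2 - f(\mat{P}_1,\dots,\mat{P}_N).
\]
No tensor whose mode-$n$ fibers lie in the range of $\mat{P}_n$ for all $n$ is closer to $\tensor{X}$.
Consequently,
\[
    L(\tensor{X},\mat{r}) = \norm{\tensor{X}}_{\frobenius}^2 - \max_{\rank \mat{P}_n \le R_n} f(\mat{P}_1,\dots,\mat{P}_N),
\]
and if $\tensor{X}$ is symmetric, then
\[
    \Lsym(\tensor{X},R) = \norm{\tensor{X}}_{\frobenius}^2 - \max_{\rank \mat{P} \le R} F(\mat{P}).
\]
If $\tensor{X}$ is $N$-symmetric, antisymmetric, or invariant under cyclic shifts of the modes, the last formula gives the least error of an approximation that has the same symmetry and rank at most $R$ in modes $1,\dots,N$.
\end{restatable}

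\section{Upper Bounding the Reconstruction Error}
\label{sec:error}

\paragraph{Key idea.}
Given $N$ projectors, we need to find one that can replace all of them.
We first relax the problem and look for a \emph{fractional projector}, i.e., a matrix $\mat{0} \preceq \mat{A} \preceq \mat{I}$, whose trace plays the role of the rank.
For symmetric tensors, any fractional projector can be rounded to a true projector with no loss (\Cref{lem:rounding}).
We may therefore use the average of the given projectors.
Evaluating $F$ at the average amounts to assigning the projectors to the modes by sampling \emph{with} replacement, whereas the original decomposition samples \emph{without} replacement.
This change increases the error by at most a $1/N$ fraction (\Cref{lem:averaging}).

\subsection{Rounding a Fractional Projector}

\begin{lemma}
\label{lem:rounding}
Let $\tensor{X}$ be $N$-symmetric with $N \ge 2$, and let $\mat{0} \preceq \mat{A} \preceq \mat{I}$.
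There is a projector $\mat{P}$ of rank $\ceil{\tr \mat{A}}$ such that $F(\mat{P}) \ge F(\mat{A})$.
\end{lemma}

\begin{proof}
Call an eigenvalue \emph{fractional} if it lies in $(0,1)$.
Suppose that $\mat{A}$ has orthonormal eigenvectors $\mat{u},\mat{v}$ with fractional eigenvalues $a,b$.
Let
\[
    \mu = \frac{a+b}{2},
    \qquad
    \rho = \min\{\mu,1-\mu\},
    \qquad
    \mat{S} = \mat{u}\mat{u}^\intercal - \mat{v}\mat{v}^\intercal,
    \qquad
    \mat{T} = \mat{u}\mat{v}^\intercal + \mat{v}\mat{u}^\intercal,
\]
and define
\begin{equation}
\label{eqn:disk}
    \mat{A}(x,y) = \mat{A} + \parens*{x - \frac{a-b}{2}}\mat{S} + y\mat{T},
    \qquad
    x^2+y^2 \le \rho^2.
\end{equation}
This matrix has eigenvalues $\mu \pm \sqrt{x^2+y^2}$ on the span of $\mat{u}$ and $\mat{v}$, and it agrees with $\mat{A}$ on the orthogonal complement.
Hence, $\mat{0} \preceq \mat{A}(x,y) \preceq \mat{I}$ and $\tr \mat{A}(x,y) = \tr \mat{A}$ on the whole disk.
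The matrix $\mat{A}$ corresponds to the interior point $((a-b)/2,0)$.
On the boundary circle, at least one of the two eigenvalues is $0$ or $1$.

We claim that the polynomial $h(x,y) = F(\mat{A}(x,y))$ is subharmonic on the disk.
Fix a point, and let $\mat{B} = \mat{A}(x,y)$.
By multilinearity and \Cref{fact:form}(iii),
\[
    \frac{\partial^2 h}{\partial x^2} + \frac{\partial^2 h}{\partial y^2}
    =
    N(N-1)\parens*{f(\mat{S},\mat{S},\mat{B}^{[N-2]}) + f(\mat{T},\mat{T},\mat{B}^{[N-2]})}.
\]
Consider the tensor $\tensor{X} \times_3 \mat{B}^{1/2} \times_4 \dots \times_N \mat{B}^{1/2}$.
Fixing all of its indices except the first two gives a symmetric matrix $\mat{M}$.
The expression in parentheses above is the sum, over all such slices $\mat{M}$, of
\[
    \tr(\mat{M}\mat{S}\mat{M}\mat{S}) + \tr(\mat{M}\mat{T}\mat{M}\mat{T}).
\]
With $\alpha = \mat{u}^\intercal\mat{M}\mat{u}$, $\beta = \mat{u}^\intercal\mat{M}\mat{v} = \mat{v}^\intercal\mat{M}\mat{u}$, and $\gamma = \mat{v}^\intercal\mat{M}\mat{v}$, this quantity equals
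\[
    (\alpha^2+\gamma^2-2\beta^2) + (2\alpha\gamma+2\beta^2) = (\alpha+\gamma)^2 \ge 0,
\]
which proves the claim.

By the maximum principle, $h$ attains its maximum over the disk on the boundary circle.
Moving to such a point preserves the trace, does not decrease $F$, and reduces the number of fractional eigenvalues.
After fewer than $I$ steps, at most one fractional eigenvalue is left, counted with multiplicity.
The rank of the final matrix is then $\ceil{\tr\mat{A}}$.
Let $\mat{P}$ be the projector onto its range.
By \Cref{fact:form}(ii), this last replacement does not decrease $F$ either.
\end{proof}

\subsection{Averaging the Projectors}

\begin{lemma}
\label{lem:averaging}
Let $\tensor{X}$ be $N$-symmetric or antisymmetric with $N \ge 2$.
For any projectors $\mat{P}_1,\dots,\mat{P}_N$ with average $\mat{A} = \frac{1}{N}\sum_{n=1}^N \mat{P}_n$,
\[
    F(\mat{A})
    \ge
    f(\mat{P}_1,\dots,\mat{P}_N) - \frac{1}{N}\parens*{\norm{\tensor{X}}_{\frobenius}^2 - f(\mat{P}_1,\dots,\mat{P}_N)}.
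\]
\end{lemma}

\begin{proof}
Let $\mat{Q}_n = \mat{I}-\mat{P}_n$.
For $S \subseteq [N]$, let $w(S)$ be the value of $f$ when its $n$-th argument is $\mat{Q}_n$ for $n \in S$ and $\mat{P}_n$ for $n \notin S$.
By \Cref{fact:form},
\[
    w(S) \ge 0,
    \qquad
    \sum_{S \subseteq [N]} w(S) = F(\mat{I}) = \norm{\tensor{X}}_{\frobenius}^2,
    \qquad
    w(\emptyset) = f(\mat{P}_1,\dots,\mat{P}_N).
\]

Let $\pi$ be a uniformly random permutation of $[N]$, and write $\mat{P}'_j = \mat{P}_{\pi(j)}$ and $\mat{Q}'_j = \mat{Q}_{\pi(j)}$.
For $\ell \in [N]$, define
\[
    h_\ell = \E f(\mat{P}'_1,\dots,\mat{P}'_\ell,\mat{A}^{[N-\ell]}).
\]
Then $h_1 = F(\mat{A})$ by multilinearity, and $h_N = w(\emptyset)$ by \Cref{fact:form}(iii).

Fix $2 \le \ell \le N$, and consider the random symmetric bilinear form
\[
    g(\mat{B},\mat{C}) = f(\mat{P}'_1,\dots,\mat{P}'_{\ell-2},\mat{B},\mat{C},\mat{A}^{[N-\ell]}).
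\]
We have $h_\ell = \E g(\mat{P}'_{\ell-1},\mat{P}'_\ell)$ and $h_{\ell-1} = \frac{1}{N}\sum_{j=1}^N \E g(\mat{P}'_{\ell-1},\mat{P}'_j)$.
In the last sum, each of the $N-\ell+1$ terms with $j \ge \ell$ equals $h_\ell$.
Each of the $\ell-1$ terms with $j < \ell$ equals $\E g(\mat{P}'_{\ell-1},\mat{P}'_{\ell-1})$, as we see by exchanging $\pi(j)$ and $\pi(\ell-1)$ and using \Cref{fact:form}(iii).
Exchanging $\pi(\ell-1)$ and $\pi(\ell)$ shows that this value also equals $\E g(\mat{P}'_\ell,\mat{P}'_\ell)$.
Therefore,
\begin{align*}
    h_\ell - h_{\ell-1}
    &= \frac{\ell-1}{N} \E\left[ g(\mat{P}'_{\ell-1},\mat{P}'_\ell) - \tfrac{1}{2} g(\mat{P}'_{\ell-1},\mat{P}'_{\ell-1}) - \tfrac{1}{2} g(\mat{P}'_\ell,\mat{P}'_\ell) \right] \\
    &= -\frac{\ell-1}{2N} \E g(\mat{D},\mat{D}),
\end{align*}
where $\mat{D} = \mat{P}'_{\ell-1}-\mat{P}'_\ell$.

Now we write $\mat{D} = \mat{Q}'_\ell - \mat{Q}'_{\ell-1}$ and expand again.
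The terms $g(\mat{Q}'_\ell,\mat{Q}'_\ell)$ and $g(\mat{Q}'_{\ell-1},\mat{Q}'_{\ell-1})$ are nonnegative, so we can drop them.
Since $\mat{A} \preceq \mat{I}$, we get
\begin{align*}
    h_\ell - h_{\ell-1}
    &\le \frac{\ell-1}{N} \E f(\mat{P}'_1,\dots,\mat{P}'_{\ell-2},\mat{Q}'_{\ell-1},\mat{Q}'_\ell,\mat{I}^{[N-\ell]}) \\
    &= \frac{1}{N}\sum_{S \subseteq [N]} w(S) \cdot (\ell-1)\Pr\big[ S \cap \{\pi(1),\dots,\pi(\ell)\} = \{\pi(\ell-1),\pi(\ell)\} \big].
\end{align*}
The second line follows by writing $\mat{I} = \mat{P}'_j+\mat{Q}'_j$ in each position $j > \ell$.

The factor $(\ell-1)\Pr[\,\cdot\,]$ is the probability that the second element of $S$ in the sequence $\pi(1),\dots,\pi(N)$ occurs at position $\ell$.
Its sum over $\ell$ is $1$ if $|S| \ge 2$, and $0$ otherwise.
It follows that
\[
    w(\emptyset) - F(\mat{A}) = h_N - h_1
    \le \frac{1}{N}\sum_{|S| \ge 2} w(S)
    \le \frac{1}{N}\parens*{\norm{\tensor{X}}_{\frobenius}^2 - w(\emptyset)}.
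    \qedhere
\]
\end{proof}

\begin{remark}
The proof pays only for the part of $\tensor{X}$ that is discarded by at least two modes.
The same overlap drives the lower bound of \citet{fahrbach2025tight}, where the good decomposition discards one entry in all $N$ modes at once.
Such overlap can make HOSVD suboptimal by a factor of $N$, but it costs the averaged projector a factor of only $1+1/N$.
\end{remark}

\subsection{Proof of \texorpdfstring{\Cref{thm:error_upper}}{the Error Upper Bound}}

The two lemmas combine into the following procedure.

\begin{algorithm}[H]
\caption{Symmetrize}
\label{alg:symmetrize}
\textbf{Input:} symmetric tensor $\tensor{X} \in \R^{I \times \dots \times I}$, factor matrices $\mat{U}_n \in \R^{I \times R_n}$ with orthonormal columns

\begin{algorithmic}[1]
    \State $\mat{A} \gets \frac{1}{N}\sum_{n=1}^N \mat{U}_n\mat{U}_n^\intercal$
    \While{$\mat{A}$ has orthonormal eigenvectors $\mat{u},\mat{v}$ with eigenvalues $a,b \in (0,1)$}
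        \State Define $\rho$ and $\mat{A}(x,y)$ as in \eqref{eqn:disk}
        \State $\theta^* \gets$ a maximizer of $\theta \mapsto F(\mat{A}(\rho\cos\theta,\rho\sin\theta))$
        \State $\mat{A} \gets \mat{A}(\rho\cos\theta^*,\rho\sin\theta^*)$
    \EndWhile
    \State $\mat{U} \gets$ an orthonormal basis of the range of $\mat{A}$
    \State $\tensor{G} \gets \tensor{X} \times_1 \mat{U}^\intercal \times_2 \dots \times_N \mat{U}^\intercal$
    \State \textbf{return} $\tensor{G}, \mat{U}$
\end{algorithmic}
\end{algorithm}

\ErrorUpperBound*

\begin{proof}
Run \Cref{alg:symmetrize} on any factor matrices of rank $\mat{r}$, and let $\mat{P}_n = \mat{U}_n\mat{U}_n^\intercal$.
The average $\mat{A}$ of these projectors has trace $\bar{R}$.
By the proof of \Cref{lem:rounding}, the output projector $\mat{P} = \mat{U}\mat{U}^\intercal$ has rank $\ceil{\bar{R}}$ and satisfies $F(\mat{P}) \ge F(\mat{A})$.
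\Cref{lem:averaging} then gives
\[
    \norm{\tensor{X}}_{\frobenius}^2 - F(\mat{P})
    \le
    \parens*{1+\frac{1}{N}}\parens*{\norm{\tensor{X}}_{\frobenius}^2 - f(\mat{P}_1,\dots,\mat{P}_N)}.
\]
By \Cref{lem:projectors}, the error of the output is at most $1+1/N$ times the error of the input decomposition.
Starting from an optimal decomposition proves the theorem.
\end{proof}

\paragraph{Running time.}
The loop runs fewer than $I$ times.
The function in Line 4 is a trigonometric polynomial of degree at most $N$.
It is determined by $2N+1$ evaluations of $F$, each of which takes $O(N I^{N+1})$ arithmetic operations.
Unless it is constant, its critical points are among the roots of a polynomial of degree at most $2N$ in $e^{i\theta}$, so they can be read off from the eigenvalues of a companion matrix.

\paragraph{Example.}
For $N=2$ and $R=2$, \citet{fahrbach2025tight} consider
\[
    \mat{X} =
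    \begin{bmatrix}
        \sqrt{1+\varepsilon} & 0 & 0 \\
        0 & 0 & 1 \\
        0 & 1 & 0
    \end{bmatrix}.
\]
The projectors $\diag(1,1,0)$ and $\diag(1,0,1)$ give the optimal error $1$.
Their average is $\mat{A} = \diag(1,\frac12,\frac12)$, and $\norm{\mat{X}}_{\frobenius}^2 - F(\mat{A}) = 3/2$, so \Cref{lem:averaging} holds with equality.
Rounding $\mat{A}$ to either of the two original projectors gives error $2$, which is the error of HOSVD in their analysis.
\Cref{alg:symmetrize} instead rotates within the plane of $\mat{e}_2$ and $\mat{e}_3$.
It returns the span of $\mat{e}_1$ and $\mat{e}_2+\mat{e}_3$ (or $\mat{e}_2-\mat{e}_3$), which has error $1$.

\section{Upper Bounding the Rank}
\label{sec:rank}

\paragraph{Key idea.}
By \Cref{lem:rounding}, it suffices to find a fractional projector $\mat{A}$ of small trace with $F(\mat{A}) \ge f(\mat{P}_1,\dots,\mat{P}_N)$.
The expansion of $F(\sum_n \mat{P}_n)$ contains the term $f(\mat{P}_1,\dots,\mat{P}_N)$ once for each of the $N!$ orders of its arguments.
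Hence, the matrix $(N!)^{-1/N}\sum_n \mat{P}_n$ has the right value and the right trace.
However, it can have eigenvalues larger than $1$ in directions that are close to many of the subspaces.
We handle this by bounding each $\mat{P}_n$ by a common component, which is counted once, plus a private component.

\subsection{Common and Private Components}

\begin{lemma}
\label{lem:splitting}
Let $\mat{P}_1,\dots,\mat{P}_N$ be projectors of ranks $R_1,\dots,R_N$, and let $\lambda > 0$ and $\eta \in (0,1)$.
There are positive semidefinite matrices $\mat{B},\mat{Z}_1,\dots,\mat{Z}_N$ such that
\[
    (1-\eta)\mat{P}_n \preceq \mat{B}+\mat{Z}_n \quad \text{for all } n \in [N],
\]
and such that $\mat{A} = \mat{B}+\lambda\sum_{n=1}^N \mat{Z}_n$ satisfies $\mat{A} \preceq \mat{I}$ and $\tr\mat{A} \le \lambda\sum_{n=1}^N R_n$.
\end{lemma}

\begin{proof}
Write $\mat{P}_n = \mat{U}_n\mat{U}_n^\intercal$, where $\mat{U}_n \in \R^{I \times R_n}$ has orthonormal columns.
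Consider the potential
\[
    \Phi(\mat{C}) = \lambda\sum_{n=1}^N \log\det(\mat{U}_n^\intercal\mat{C}\mat{U}_n+\eta\mat{I}) - \log\det\mat{C},
    \qquad
    \mat{0} \prec \mat{C} \preceq \mat{I}.
\]
The sum is bounded on this domain, and $-\log\det\mat{C} \to \infty$ as the smallest eigenvalue of $\mat{C}$ tends to $0$.
Hence, $\Phi$ has a minimizer $\mat{C}$.
Its negative gradient at this point is
\[
    \mat{H} = \mat{C}^{-1} - \lambda\sum_{n=1}^N \mat{U}_n(\mat{U}_n^\intercal\mat{C}\mat{U}_n+\eta\mat{I})^{-1}\mat{U}_n^\intercal.
\]
For every vector $\mat{x}$, a small step from $\mat{C}$ in the direction $-\mat{x}\mat{x}^\intercal$ is feasible, so $\mat{H} \succeq \mat{0}$.
A step in the direction $\mat{I}-\mat{C}$ is also feasible, so $\tr(\mat{H}(\mat{I}-\mat{C})) \le 0$.
Both factors are positive semidefinite, which forces $\mat{H}(\mat{I}-\mat{C}) = \mat{0}$.
Therefore,
\begin{equation}
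\label{eqn:slackness}
    \mat{H} = \mat{H}\mat{C} = \mat{C}\mat{H} = \mat{C}\mat{H}\mat{C}.
\end{equation}

Define the positive semidefinite matrices
\[
    \mat{B} = \mat{I}-\mat{C},
    \qquad
    \mat{Z}_n = \mat{C}\mat{U}_n(\mat{U}_n^\intercal\mat{C}\mat{U}_n+\eta\mat{I})^{-1}\mat{U}_n^\intercal\mat{C}.
\]
Then $\mat{A} = \mat{I}-\mat{C}\mat{H}\mat{C} \preceq \mat{I}$.
By \eqref{eqn:slackness}, we also have $\mat{A} = \mat{I}-\mat{C}\mat{H}$, so
\[
    \tr\mat{A}
    = \lambda\sum_{n=1}^N \tr\parens*{\mat{U}_n^\intercal\mat{C}\mat{U}_n(\mat{U}_n^\intercal\mat{C}\mat{U}_n+\eta\mat{I})^{-1}}
    \le \lambda\sum_{n=1}^N R_n.
\]

It remains to compare $\mat{P}_n$ with $\mat{B}+\mat{Z}_n$.
For any $\mat{x} \in \R^I$, completing the square gives
\[
    \mat{x}^\intercal(\mat{C}-\mat{Z}_n)\mat{x}
    =
    \min_{\mat{y} \in \R^{R_n}} \left\{ (\mat{x}-\mat{U}_n\mat{y})^\intercal\mat{C}(\mat{x}-\mat{U}_n\mat{y}) + \eta\norm{\mat{y}}_2^2 \right\}.
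\]
Taking $\mat{y} = \mat{U}_n^\intercal\mat{x}$ and using $\mat{C} \preceq \mat{I}$ bounds the right side by $\norm{\mat{x}-\mat{P}_n\mat{x}}_2^2+\eta\norm{\mat{P}_n\mat{x}}_2^2$.
Thus, $\mat{C}-\mat{Z}_n \preceq \mat{I}-(1-\eta)\mat{P}_n$, which is the required inequality.
\end{proof}

\begin{lemma}
\label{lem:domination}
Let $\mat{P}_1,\dots,\mat{P}_N$ be projectors whose ranks have mean at most $\bar{R}$, and let $\eta \in (0,1)$.
There is a matrix $\mat{0} \preceq \mat{A} \preceq \mat{I}$ with $\tr\mat{A} \le c_N\bar{R}$ such that, for every $N$-symmetric tensor $\tensor{X}$,
\[
    F(\mat{A}) \ge (1-\eta)^N f(\mat{P}_1,\dots,\mat{P}_N).
\]
\end{lemma}

\begin{proof}
Apply \Cref{lem:splitting} with $\lambda = (N!)^{-1/N} = c_N/N$, and let $\mat{Z} = \sum_n \mat{Z}_n$.
The matrix $\mat{A} = \mat{B}+\lambda\mat{Z}$ satisfies $\mat{0} \preceq \mat{A} \preceq \mat{I}$ and $\tr\mat{A} \le c_N\bar{R}$.
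For $0 \le k \le N$, let
\[
    s_k = \sum_{1 \le n_1 < \dots < n_k \le N} f(\mat{Z}_{n_1},\dots,\mat{Z}_{n_k},\mat{B}^{[N-k]}) \ge 0.
\]
If we expand $f(\mat{Z}^{[k]},\mat{B}^{[N-k]})$ by multilinearity, the terms with $k$ distinct indices add up to $k!\,s_k$, and all other terms are nonnegative.
Therefore,
\[
    F(\mat{A})
    = \sum_{k=0}^N \binom{N}{k}\lambda^k f(\mat{Z}^{[k]},\mat{B}^{[N-k]})
    \ge \sum_{k=0}^N \frac{N(N-1)\cdots(N-k+1)}{(N!)^{k/N}}\, s_k.
\]
Each coefficient on the right is at least $1$, because the geometric mean of the $k$ largest numbers in $[N]$ is at least the geometric mean of all of them.
By \Cref{fact:form},
\[
    F(\mat{A}) \ge \sum_{k=0}^N s_k = f(\mat{B}+\mat{Z}_1,\dots,\mat{B}+\mat{Z}_N) \ge (1-\eta)^N f(\mat{P}_1,\dots,\mat{P}_N).
    \qedhere
\]
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:rank_upper}}{the Rank Upper Bound}}

\RankUpperBound*

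\begin{proof}
Let $\mat{P}_1,\dots,\mat{P}_N$ be projectors with $\rank\mat{P}_n \le R_n$.
For each $\eta \in (0,1)$, \Cref{lem:domination,lem:rounding} give a projector $\mat{P}$ of rank at most $\ceil{c_N\bar{R}}$ with $F(\mat{P}) \ge (1-\eta)^N f(\mat{P}_1,\dots,\mat{P}_N)$.
Letting $\eta \to 0$, we get
\begin{equation}
\label{eqn:lossless}
    \max_{\rank\mat{P} \le \ceil{c_N\bar{R}}} F(\mat{P}) \ge f(\mat{P}_1,\dots,\mat{P}_N).
\end{equation}
This holds for every $N$-symmetric tensor.
The theorem now follows from \Cref{lem:projectors}.
\end{proof}

\section{Lower Bounding the Price of Symmetry}
\label{sec:lower}

\subsection{Construction}

Both parts of \Cref{thm:lower} use the same family of tensors.

\begin{tcolorbox}
\begin{definition}[Block construction]
\label{def:construction}
Fix $N \ge 2$, block sizes $m_1,\dots,m_N$, and $K \ge 1$.
Let $I = m_1+\dots+m_N$.
\begin{itemize}
    \item Partition $[I]$ into \emph{blocks} $V_1,\dots,V_N$ with $|V_n| = m_n$, and let $\mat{E}_n$ be the projector onto the coordinates in $V_n$.
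    \item The \emph{seed} is a tensor $\tensor{W} \in \R^{I \times \dots \times I \times K}$ of norm $1$ that is supported on $V_1 \times \dots \times V_N \times [K]$.
    The seeds form the unit sphere of a space of dimension $D = K m_1 \cdots m_N$.
\end{itemize}
The $N$-symmetric tensor generated by $\tensor{W}$ is
\[
    \tensor{X} = \frac{1}{\sqrt{N!}}\sum_{\pi} \pi\tensor{W},
\]
where the sum is over all permutations of $[N]$.
\end{definition}
\end{tcolorbox}

There is one summand for each assignment of the blocks to the modes.
The summands have disjoint supports, so the map $\tensor{W} \mapsto \tensor{X}$ is a linear isometry and $\norm{\tensor{X}}_{\frobenius} = 1$.

\paragraph{Key idea.}
A random seed has no structure that a subspace could exploit, so all that matters is how much of each block the subspace contains.
A symmetric decomposition has to divide its rank among the blocks in the same way in every mode.
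An unconstrained decomposition can give different blocks to different modes.

\subsection{Analysis of Symmetric Decompositions}

\begin{lemma}
\label{lem:random}
For any $N \ge 2$ and $\delta \in (0,1)$, there is a constant $C$ with the following property.
If $\min_n m_n \ge C$ and $D \ge CI^2$, then some seed generates a tensor $\tensor{X}$ such that, for every projector $\mat{P}$,
\[
    F(\mat{P}) \le \prod_{n=1}^N \frac{\tr(\mat{E}_n\mat{P})}{m_n} + \delta.
\]
\end{lemma}

\begin{proof}
Choose the seed uniformly at random, and fix $\mat{P}$.
Applying $\mat{P}$ in all $N$ modes commutes with permuting the modes, so
\[
    F(\mat{P}) = \sum_{\pi} \inner{\tensor{W}, (\pi\tensor{W}) \times_1 \mat{P} \times_2 \dots \times_N \mat{P}}.
\]
The $D$ free entries of $\tensor{W}$ have mean $0$ and variance $1/D$, and they are uncorrelated.
Hence,
\[
    \E F(\mat{P}) = \frac{1}{m_1 \cdots m_N}\sum_{\pi}\ \sum_{i_1 \in V_1,\dots,i_N \in V_N}\ \prod_{n=1}^N p_{i_n i_{\pi(n)}}.
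\]
The inner sum factors over the cycles of $\pi$, and the cycle $(n_1\,n_2\,\cdots\,n_\ell)$ contributes $\tr(\mat{E}_{n_1}\mat{P}\mat{E}_{n_2}\mat{P}\cdots\mat{E}_{n_\ell}\mat{P})$.
This trace has absolute value at most $m_{n_1}$, because the matrix has rank at most $m_{n_1}$ and spectral norm at most $1$.
Every permutation other than the identity has a cycle of length at least $2$, so
\begin{equation}
\label{eqn:mean}
    \E F(\mat{P}) \le \prod_{n=1}^N \frac{\tr(\mat{E}_n\mat{P})}{m_n} + \frac{N!}{\min_n m_n}.
\end{equation}

As a function of the seed, $F(\mat{P})$ is a quadratic form with eigenvalues in $[0,1]$.
It is therefore $2$-Lipschitz on the unit sphere.
Concentration of Lipschitz functions on the sphere \citep[Theorem 5.1.4]{vershynin2018high} gives an absolute constant $\kappa > 0$ such that
\[
    \Pr\left[F(\mat{P}) > \E F(\mat{P}) + \delta/4\right] \le 2\exp(-\kappa\delta^2 D).
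\]

Let $\mathcal{N}$ be a maximal set of projectors whose pairwise distances in the spectral norm exceed $\delta/(4N)$.
Comparing volumes in the space of $I \times I$ matrices shows that $|\mathcal{N}| \le (12N/\delta)^{I^2}$.
If $C$ is large enough, a union bound gives a seed with $F(\mat{P}') \le \E F(\mat{P}')+\delta/4$ for all $\mat{P}' \in \mathcal{N}$.

Any projector $\mat{P}$ is within distance $\delta/(4N)$ of some $\mat{P}' \in \mathcal{N}$.
Replacing $\mat{P}$ by $\mat{P}'$ one mode at a time shows that $|F(\mat{P})-F(\mat{P}')| \le \delta/4$ for every seed.
For the chosen seed, it follows that $F(\mat{P}) \le \E F(\mat{P})+3\delta/4$.
The lemma now follows from \eqref{eqn:mean}, provided that $C \ge 4N!/\delta$.
\end{proof}

Note that each factor $\tr(\mat{E}_n\mat{P})/m_n$ lies in $[0,1]$, and that $\sum_n \tr(\mat{E}_n\mat{P}) = \rank\mat{P}$.

\subsection{Proof of \texorpdfstring{\Cref{thm:lower}}{the Lower Bounds}}

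\LowerBounds*

\begin{proof}
In both parts we take $K=1$, so that $\tensor{X}$ is a symmetric tensor of order $N$.

\emph{Part (a).}
Let $m_1 = m_2 = k^2$ and $m_3 = \dots = m_N = k$, and let $R = k^2+(N-2)k$.
As $k \to \infty$, we have $I = O(k^2)$ and $D = k^{N+2} \ge k^5$, so \Cref{lem:random} applies with $\delta = o(1)$.
Keeping only the first two factors in that lemma and using the AM--GM inequality gives
\[
    \Lsym(\tensor{X},R) \ge 1-\parens*{\frac{R}{2k^2}}^2-o(1) = \frac{3}{4}-o(1).
\]

For an alternative decomposition, take $\mat{P}_n = \mat{I}-\mat{E}_2$ for $n \le \floor{N/2}$ and $\mat{P}_n = \mat{I}-\mat{E}_1$ otherwise.
These projectors have rank $R$.
They preserve a summand of $\tensor{X}$ if it assigns $V_1$ to one of the first $\floor{N/2}$ modes and $V_2$ to one of the remaining modes.
They map every other summand to zero.
Hence,
\[
    f(\mat{P}_1,\dots,\mat{P}_N) = \frac{\floor{N/2}\ceil{N/2}}{N(N-1)} \ge \frac{N^2-1}{4N(N-1)} = \frac{N+1}{4N},
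\]
and so $L(\tensor{X},R) \le \frac{3}{4}(1-\frac{1}{3N})$.
This implies $(1+\frac{1}{3N}) L(\tensor{X},R) \le \frac{3}{4}(1-\frac{1}{9N^2})$, which is less than $\Lsym(\tensor{X},R)$ for large $k$.

\emph{Part (b).}
Let $m_1 = \dots = m_N = R$.
As $R \to \infty$, we have $I = NR$ and $D = R^N \ge R^3$, so \Cref{lem:random} again applies with $\delta = o(1)$.
By the AM--GM inequality,
\[
    \Lsym(\tensor{X},\ceil{cR}) \ge 1-\parens*{\frac{\ceil{cR}}{NR}}^N-o(1) = 1-\parens*{\frac{c}{N}}^N-o(1).
\]
The projectors $\mat{P}_n = \mat{E}_n$ preserve exactly one summand of $\tensor{X}$.
Therefore,
\[
    L(\tensor{X},R) \le 1-\frac{1}{N!} = 1-\parens*{\frac{c_N}{N}}^N.
\]
Since $c < c_N$, the claim holds for large $R$.
\end{proof}

\begin{remark}
Both lower bounds persist for tensors with arbitrarily small relative error.
Add a new coordinate, put a large value at position $(I+1,\dots,I+1)$, and increase $R$ by one.
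The unconstrained error does not increase.
Deleting the new coordinate from a symmetric approximation gives a symmetric approximation of the original tensor, with no larger rank or error.
The estimates above are thus unchanged up to $o(1)$ terms.
\end{remark}

\section{Extensions to Other Symmetries}
\label{sec:extensions}

\subsection{Partially Symmetric Tensors}

A tensor is \emph{partially symmetric} if its modes are partitioned into groups and it is invariant under permutations within each group.
The simplest example is a stack of symmetric matrices, which has one group of size two and one of size one.

\begin{theorem}[Partial symmetry]
\label{thm:partial}
Let $\tensor{X}$ be a partially symmetric tensor, and let $k$ be the smallest size of a group with at least two modes.
Let $\mat{r}$ be constant on each group.
\begin{enumerate}
    \item[(a)] Some tensor with the same symmetry and multilinear rank at most $\mat{r}$ has error at most $(1+1/k) \cdot L(\tensor{X},\mat{r})$. In particular, the error is at most $\frac{3}{2} \cdot L(\tensor{X},\mat{r})$.
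    \item[(b)] Some tensor with the same symmetry has error at most $L(\tensor{X},\mat{r})$, and has rank at most $\ceil{c_s R}$ in every group of size $s$ with target rank $R$.
\end{enumerate}
The constants $3/2$ and $c_2 = \sqrt{2}$ cannot be improved, even for stacks of symmetric matrices.
\end{theorem}

\begin{proof}
Number the groups $1,\dots,t$, and fix optimal projectors for $L(\tensor{X},\mat{r})$.
Let $\Pi_j$ be the operator that applies these projectors in the modes of group $j$.
For $j = 1,\dots,t$ in turn, we replace $\Pi_j$ by an operator $\Pi'_j$ that applies a single projector in all modes of the group.
Operators for different groups commute, and the tensor
\[
    \tensor{X}_j = \Pi'_1\cdots\Pi'_{j-1}\Pi_{j+1}\cdots\Pi_t\tensor{X}
\]
is symmetric in group $j$.
If this group has one mode, let $\Pi'_j = \Pi_j$.
Otherwise, merge all other modes into one and apply \Cref{lem:averaging,lem:rounding} to $\tensor{X}_j$.
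In both cases,
\begin{align*}
    \norm{\Pi_j\tensor{X}_j}_{\frobenius}^2 - \norm{\Pi'_j\tensor{X}_j}_{\frobenius}^2
    &\le \frac{1}{k}\norm{\tensor{X}_j-\Pi_j\tensor{X}_j}_{\frobenius}^2 \\
    &\le \frac{1}{k}\parens*{\norm{\Pi_{j+1}\cdots\Pi_t\tensor{X}}_{\frobenius}^2 - \norm{\Pi_j\cdots\Pi_t\tensor{X}}_{\frobenius}^2},
\end{align*}
where the second step drops the orthogonal projection $\Pi'_1\cdots\Pi'_{j-1}$.
Since $\Pi'_j\tensor{X}_j = \Pi_{j+1}\tensor{X}_{j+1}$ for $j < t$, both sides telescope when we sum over $j$.
We get
\[
    \norm{\Pi_1\cdots\Pi_t\tensor{X}}_{\frobenius}^2 - \norm{\Pi'_1\cdots\Pi'_t\tensor{X}}_{\frobenius}^2 \le \frac{1}{k} \cdot L(\tensor{X},\mat{r}),
\]
so $\Pi'_1\cdots\Pi'_t\tensor{X}$ satisfies (a).
For (b), choose $\Pi'_j$ using \eqref{eqn:lossless} instead, so that $\norm{\Pi'_j\tensor{X}_j}_{\frobenius} \ge \norm{\Pi_j\tensor{X}_j}_{\frobenius}$ at every step.

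For the lower bounds, use \Cref{def:construction} with $N=2$ and $m_1 = m_2 = K = R$, and let $\mat{r} = (R,R,R)$.
The projectors $\mat{E}_1$ and $\mat{E}_2$ show that $L(\tensor{X},\mat{r}) \le 1/2$.
As $R \to \infty$, \Cref{lem:random} shows that every approximation with symmetric slices and rank at most $\ceil{cR}$ in the first two modes has error at least $1-c^2/4-o(1)$.
This is $3/4-o(1)$ for $c=1$, and it eventually exceeds $1/2$ for any $c < \sqrt{2}$.
\end{proof}

\subsection{Antisymmetric Tensors}

Let $\Lanti(\tensor{X},R)$ be the least error of an antisymmetric approximation of multilinear rank at most $(R,\dots,R)$.
\Cref{lem:averaging} still applies in this setting, but rounding is no longer free.

\begin{theorem}[Antisymmetry]
\label{thm:antisymmetric}
For any antisymmetric tensor $\tensor{X}$ of order $N \ge 2$ and any rank $R$,
\[
    \Lanti(\tensor{X},R) \le \frac{1+1/N}{1-(1-1/N)^N} \cdot L(\tensor{X},R).
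\]
The factor cannot be replaced by anything smaller than $1/(1-d_N)$, where $d_N = \sum_{j=0}^N (-1)^j/j!$.
Both factors equal $2$ for $N=2$, and both tend to $e/(e-1)$ as $N \to \infty$.
\end{theorem}

\begin{proof}
Let $\mat{A}$ be the average of optimal projectors for $L(\tensor{X},R)$.
After applying the same orthogonal change of basis in every mode, we may assume that $\mat{A} = \diag(a_1,\dots,a_I)$.
The polytope $\{\mat{a} \in [0,1]^I : \sum_i a_i \le R\}$ has integral vertices.
Hence, there is a random set $S \subseteq [I]$ with $|S| \le R$ and $\Pr[i \in S] = a_i$ for all $i$.
Let $\mat{P}$ be the projector onto the coordinates in $S$.

We use the inequality from the MAX SAT analysis of \citet{goemans1994new}.
Fix an index $(i_1,\dots,i_N)$, and let $q = \sum_{n=1}^N (1-a_{i_n})$ and $b_N = 1-(1-1/N)^N$.
The function $q \mapsto 1-(1-q/N)^N$ is concave and increasing on $[0,N]$, so the AM--GM inequality and a union bound give
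\[
    1-\prod_{n=1}^N a_{i_n}
    \ge 1-\parens*{1-\frac{q}{N}}^N
    \ge b_N\min\{1,q\}
    \ge b_N\Pr[i_n \notin S \text{ for some } n].
\]
Multiplying by $x_{i_1\dots i_N}^2$ and summing over all indices, we get
\[
    b_N \E\left[\norm{\tensor{X}}_{\frobenius}^2-F(\mat{P})\right] \le \norm{\tensor{X}}_{\frobenius}^2-F(\mat{A}).
\]
The upper bound now follows from \Cref{lem:projectors,lem:averaging}.

For the lower bound, let $I = 2N$ and $R = 2N-1$.
For each permutation $\pi$ of $[N]$, let $\tensor{X}$ have the value $\sgn(\pi)/\sqrt{N!}$ at $(\pi(1),\dots,\pi(N))$ and at $(N+\pi(1),\dots,N+\pi(N))$.
All other entries are zero.
Each column of $\mat{X}_{(1)}$ has at most one nonzero entry and each row has $(N-1)!$ of them, so $\mat{X}_{(1)}\mat{X}_{(1)}^\intercal = \mat{I}/N$.

By \Cref{fact:form}(ii), it suffices to consider projectors $\mat{P} = \mat{I}-\mat{u}\mat{u}^\intercal$ with $\norm{\mat{u}}_2 = 1$.
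By antisymmetry, $f$ vanishes whenever two of its arguments equal $\mat{u}\mat{u}^\intercal$.
Therefore,
\[
    \norm{\tensor{X}}_{\frobenius}^2-F(\mat{P}) = N f(\mat{u}\mat{u}^\intercal,\mat{I}^{[N-1]}) = N\mat{u}^\intercal\mat{X}_{(1)}\mat{X}_{(1)}^\intercal\mat{u} = 1,
\]
and so $\Lanti(\tensor{X},R) = 1$.
The projectors $\mat{P}_n = \mat{I}-\mat{e}_n\mat{e}_n^\intercal$ discard only the entries $(\pi(1),\dots,\pi(N))$ for which $\pi$ has a fixed point.
A fraction $d_N$ of all permutations have no fixed point, so $L(\tensor{X},R) \le 1-d_N$.
\end{proof}

\subsection{Cyclically Symmetric Tensors}

Let $\Lcyc(\tensor{X},R)$ be the least error of an approximation of multilinear rank at most $(R,\dots,R)$ that is invariant under cyclic shifts of the modes.
If $\tensor{X}$ has this invariance, then all of its mode-$n$ unfoldings have the same left singular vectors, and HOSVD gives $\Lcyc(\tensor{X},R) \le N \cdot L(\tensor{X},R)$.
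In contrast to the fully symmetric case, linear growth in $N$ is unavoidable here.

\begin{theorem}[Cyclic symmetry]
\label{thm:cyclic}
For any $N \ge 2$, there is a tensor $\tensor{X}$ of order $N$ that is invariant under cyclic shifts of the modes and a rank $R$ such that $L(\tensor{X},R) \le 1$ and $\Lcyc(\tensor{X},R) \ge N/2$.
\end{theorem}

\begin{proof}
Let $I = N$ and $R = N-1$, and take indices modulo $N$.
Let $\tensor{X}$ have the value $1$ at $(1+s,\dots,N+s)$ for $s = 0,\dots,N-1$, and the value $0$ elsewhere.
The projectors $\mat{P}_n = \mat{I}-\mat{e}_n\mat{e}_n^\intercal$ discard only the entry with $s=0$, so $L(\tensor{X},R) \le 1$.

For any $\mat{P} = \mat{I}-\mat{u}\mat{u}^\intercal$ with $\norm{\mat{u}}_2 = 1$, the AM--GM inequality gives
\[
    \frac{F(\mat{P})}{N}
    = \sum_{s=0}^{N-1}\prod_{n=1}^N p_{n,n+s}
    = \prod_{n=1}^N (1-u_n^2) + (-1)^N(N-1)\prod_{n=1}^N u_n^2
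    \le \parens*{1-\frac{1}{N}}^N+\frac{N-1}{N^N}.
\]
The right side equals $1/2$ for $N=2$, and it is at most $1/e+2/27 < 1/2$ for $N \ge 3$.
Since $\norm{\tensor{X}}_{\frobenius}^2 = N$, the claim follows from \Cref{lem:projectors} and \Cref{fact:form}(ii).
\end{proof}

\section{Conclusion}

For a symmetric tensor, using one factor matrix in all modes costs at most a factor of $1+1/N$ in the error.
Alternatively, it costs a factor of $N/(N!)^{1/N}$ in the rank (rounded up) and nothing in the error, and this factor is optimal for every $N \ge 3$.
Hence, the factor $N$ that HOSVD can lose on symmetric inputs comes from the way it chooses its subspace, and only a vanishing part of it comes from symmetry.
Our results compare the two optima and convert between their solutions.
They do not by themselves give an algorithm with an approximation ratio below $N$.

One gap remains.
For $N \ge 3$, the price of symmetry at the same rank lies between $1+1/(3N)$ and $1+1/N$, and we do not know its exact value.
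We conjecture that it is $1+(1+o(1))/(3N)$.

\newpage
\appendix

\section{Appendix}
\subsection{Proof of \texorpdfstring{\Cref{lem:projectors}}{the Projector Formulas}}
\label{app:projectors}

\Projectors*

\begin{proof}
The map $\tensor{Y} \mapsto \tensor{Y} \times_1 \mat{P}_1 \times_2 \dots \times_N \mat{P}_N$ is a product of commuting orthogonal projections, so it is an orthogonal projection.
Its range consists of the tensors whose mode-$n$ fibers lie in the range of $\mat{P}_n$ for all $n$.
The first two claims follow from the Pythagorean theorem.

A tensor has multilinear rank at most $\mat{r}$ exactly when it lies in such a range with $\rank\mat{P}_n \le R_n$ for all $n$.
This gives the formula for $L(\tensor{X},\mat{r})$.

Now suppose that $\tensor{X}$ and an approximation $\tensor{Y}$ share one of the listed symmetries.
The fibers of $\tensor{Y}$ in modes $1,\dots,N$ then coincide up to order and sign, so they span the same subspace in each of these modes.
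If $\mat{P}$ is the projector onto this subspace, then $\norm{\tensor{X}-\tensor{Y}}_{\frobenius}^2 \ge \norm{\tensor{X}}_{\frobenius}^2-F(\mat{P})$.

Conversely, let $\mat{P} = \mat{U}\mat{U}^\intercal$ be any projector of rank at most $R$.
Applying the same matrix in modes $1,\dots,N$ commutes with permuting them.
Hence, the core $\tensor{X} \times_1 \mat{U}^\intercal \times_2 \dots \times_N \mat{U}^\intercal$ and the approximation $\tensor{X} \times_1 \mat{P} \times_2 \dots \times_N \mat{P}$ both inherit the symmetry of $\tensor{X}$.
This approximation has error $\norm{\tensor{X}}_{\frobenius}^2-F(\mat{P})$.
\end{proof}

\end{document}
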